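# Training Multi-Layer Over-Parametrized Neural Networks in Width-Independent Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Zhang and Zhang showed that a deep network of width $m$ can be trained at a linear rate with cost $m^{2-\Omega(1)}$ per iteration, and asked whether nearly linear cost is possible. We remove the width from the cost altogether. For $n$ data points and $L$ layers, we keep the initialization time $O(m^2nL)$ and do not use the labels during it. Then, for any bounded labels, **one step of cost $O(n^2)$ reaches exactly zero loss**. At polynomial width, this step equals the Gauss–Newton step on all layers up to a small relative error. For ReLU networks it also lands near the limit of the Gauss–Newton method, at an almost closest global minimizer. The main tool is an explicit $n$-dimensional family of weights on which the finite network agrees exactly with its linearization. The construction extends to non-random hidden weights and to smooth activations.

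## 1 Introduction

Convergence proofs for deep networks usually take the width $m$ to be a large polynomial in the number of samples $n$ (Allen-Zhu et al., 2019; Du et al., 2019). Each hidden weight matrix then has $m^2$ entries, and forward and backward passes dominate the training time. Gauss–Newton methods reduce the number of iterations (Cai et al., 2019; Zhang et al., 2019), but each iteration still makes these passes.

Song, Zhang and Zhang (2021) proposed paying the quadratic cost only at initialization. The first version of their paper states a cost of $m^{2-\Omega(1)}$ per iteration for training all layers. It asks for nearly linear cost and for other activations. The revised version corrects the model and proves convergence when only the last layer is trained. Its incremental implementation costs $O(n^2k)$ per iteration, where $k=m^{1-\gamma}$ is roughly the number of firing neurons in a layer.

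Training all layers is harder because the input to each layer moves nonlinearly. Every iteration therefore multiplies the dense initial matrices by new vectors. We avoid this by perturbing the Gauss–Newton step so that all hidden vectors move exactly linearly.

**Our Contributions.**

- We give an algorithm that reaches zero loss in one step whose cost depends on neither width nor depth.
- We show that it finds nearly the same weights as Gauss–Newton training of all layers.
- We need no sparsity. The method covers ReLU and shifted ReLU, and, under explicit conditions, arbitrary hidden weights and activations such as tanh.

### 1.1 Our Result

We use the Gaussian network of the revised paper, with any threshold $b\ge0$ (Section 2.2). Let $k$ be the expected number of firing neurons per layer, so $k=m/2$ for ReLU. Let $\lambda$ be a lower bound on the eigenvalues of the hidden-layer kernels, and let $W$ be the initial weights.

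**Theorem 1.1** (Convergence, informal version of Theorem E.2(a)). *Suppose $k\ge\widetilde\Omega(n^2L^4\lambda^{-4})$. With high probability, for all $y\in[-1,1]^n$ simultaneously, one step of Algorithm 1 yields weights $\widehat W$ with $f(\widehat W)=y$.*

**Theorem 1.2** (Runtime, informal version of Theorem B.1). *Initialization takes $O(m^2nL+mnd)$ time and does not read $y$. The step takes $O(n^2)$ time. After a further $O(n^3L)$ time, any entry of $\widehat W$ can be read in $O(n^2)$ time.*

Zero loss alone could be obtained by changing a single wide layer. The next theorem shows that our step approximates training of the whole network.

**Theorem 1.3** (Fidelity, informal version of Theorem E.2(b),(c)). *If $k\ge\widetilde\Omega(n^6L^{14}\lambda^{-6}\eta^{-4})$, then $\widehat W-W$ equals the Gauss–Newton step on all layers up to relative error $\eta$. For ReLU with $m\ge\widetilde\Omega(n^6L^{20}\lambda^{-6}\eta^{-6})$, the Gauss–Newton iterates converge to some $W^\infty$, and*
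$$\|\widehat W-W^\infty\|_F\le\eta\|W^\infty-W\|_F,\qquad \|\widehat W-W\|_F\le(1+\eta)\min_{f(W')=y}\|W'-W\|_F .$$

The table compares the results, omitting logarithms in the width.

| | Layers | Width | Steps | Cost per step |
|---|---|---|---|---|
| Song et al., first version (as stated) | all | $\mathrm{poly}(n,L,1/\lambda_L)$ | $O(\log\frac1\epsilon)$ | $m^{2-\Omega(1)}$ |
| Song et al., revised version | last | $k\ge n^4L^4\lambda_L^{-4}\lambda_*^{-4}$ | $O(\log\frac1\epsilon)$ | $O(n^2k)$ |
| Theorems 1.1 and 1.2 | all | $k\ge n^2L^4\lambda^{-4}$ | one, exact | $O(n^2)$ |

Here $\lambda_L\le1$ is their tangent kernel eigenvalue, and $\lambda_*$ is the least eigenvalue of the kernels of layers $1,\dots,L-2$. For $L\ge3$ one may take $\lambda=\lambda_*/2$ (Remark D.2), so the width condition of Theorem 1.1 is also weaker.

### 1.2 Related Work

**Fast training.** For one hidden layer, van den Brand et al. (2021) obtain nearly linear cost per iteration. Song, Yang and Zhang (2021) and Deng et al. (2022) obtain sublinear cost. All these bounds grow polynomially with $m$.

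**Linearized networks.** Wide networks approximately follow their linearization (Jacot et al., 2018; Lee et al., 2019). For ReLU, the proofs isolate the few neurons near their threshold (Li and Liang, 2018; Allen-Zhu et al., 2019). We use this split inside the algorithm.

**Target propagation.** Prescribing hidden vectors and then solving for weights is an established idea (Carreira-Perpiñán and Wang, 2014). So is using the full rank of a wide layer to realize arbitrary targets (Nguyen and Hein, 2017). Bengio (2020) and Meulemans et al. (2020) relate target propagation to Gauss–Newton. What we add is a choice of targets that is exactly realizable, can be tabulated before the labels are known, and provably approximates the full-batch Gauss–Newton step.

**Roadmap.** Section 2 gives the setup, Section 3 explains the method, and Section 4 discusses its limits. The proofs are in Appendices A–E.

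## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $A^+$ for the pseudoinverse, $\odot$ for the entrywise product and $\mathbf e_j$ for a standard basis vector. For a tuple $V=(V_1,\dots,V_L)$, set $\|V\|_F^2=\sum_\ell\|V_\ell\|_F^2$.

The letter $C$ denotes large absolute constants. For a failure probability $\delta\in(0,1)$, let $\chi=\log(2mnL/\delta)$. The notation $\widetilde O$ hides powers of $\chi$. Running times count exact real operations, including evaluations of the activation, its derivative and its local inverse.

### 2.2 Problem Setup

**Architecture.** Let $L\ge2$, and let $X\in\mathbb R^{d\times n}$ have unit columns $x_i$. With $W_1\in\mathbb R^{m\times d}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$, define
$$h_{i,0}=x_i,\qquad z_{i,\ell}=W_\ell h_{i,\ell-1},\qquad h_{i,\ell}=\phi_{i,\ell}(z_{i,\ell}),\qquad f_i(W)=a^\top h_{i,L}.$$
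The vector $a$ is uniform on $\{\pm1\}^m$, independent of $W$, and not trained. The loss is $\frac12\|f(W)-y\|^2$. Capital letters collect the samples as columns, as in $H_\ell=[h_{1,\ell},\dots,h_{n,\ell}]$.

An activation $\phi$ is *$\beta$-admissible* if, outside a finite set of *breakpoints*, it is $C^2$ and satisfies $|\phi''|\le\beta|\phi'|$. We set $\phi'=0$ at breakpoints. All $\phi_{i,\ell}$ are assumed $\beta$-admissible. For piecewise linear activations, $\beta=0$ and all layers are trained. If $\beta>0$, we hold $W_1$ fixed, and all gradients and perturbations below have first block zero.

**Initialization.** The *Gaussian network with threshold $b\ge0$* has independent $\mathcal N(0,2/m)$ weights. For a standard normal $g$, put
$$\pi=\Pr[g>b],\qquad k=\pi m,\qquad c=(2\,\mathbb E[g^2\mathbf 1_{g>b}])^{-1/2}.$$
The thresholds $\vartheta_{i,\ell}=b\sqrt{2/m}\,\|h_{i,\ell-1}\|$ are computed at initialization and then fixed. The activations are $cz\mathbf 1[z>\vartheta_{i,\ell}]$ for $\ell<L$, and $c\max\{z-\vartheta_{i,L},0\}$ for $\ell=L$. For $b=0$ this is the usual ReLU network.

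This is the model of the revised paper. The first version has output weights $\pm m^{-1/2}$, and its Lemma F.18 and Eq. (12) give conflicting bounds on the Jacobian once $m\gg nL/\lambda_L$. We use no lemma from either version.

**Kernels.** For standard normals $g,g'$ with correlation $\varrho$, let $\psi(\varrho)=2c^2\,\mathbb E[gg'\mathbf 1_{g>b}\mathbf 1_{g'>b}]$. Put $\Sigma_0=X^\top X$ and $\Sigma_\ell=\psi(\Sigma_{\ell-1})$ entrywise. We are given $\lambda\in(0,1]$ with $\Sigma_\ell\succeq\lambda I$ for $1\le\ell<L$.

**Gradient and Jacobian.** Let $D_{i,\ell}=\mathrm{diag}(\phi_{i,\ell}'(z_{i,\ell}))$, $u_{i,L}=D_{i,L}a$ and $u_{i,\ell}=D_{i,\ell}W_{\ell+1}^\top u_{i,\ell+1}$. The Jacobian $J=J(W)$ has rows $\nabla f_i=(u_{i,\ell}h_{i,\ell-1}^\top)_\ell$, and its Gram matrix is $G=JJ^\top$. For $\theta\in\mathbb R^n$, write
$$\Delta(\theta)=J^\top\theta,\qquad\text{so that}\qquad \Delta_\ell(\theta)=U_\ell\,\mathrm{diag}(\theta)H_{\ell-1}^\top$$
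for each trained layer. The Gauss–Newton step is $\Delta(\theta^\star)$, where $\theta^\star=G^{-1}(y-f(W))$.

## 3 Technique Overview

We construct weights $\Psi(\theta)$ such that, for all $\theta$ in an ellipsoid,
$$f(\Psi(\theta))=f(W)+G\theta\quad\text{exactly},\qquad \Psi(\theta)\approx W+\Delta(\theta).$$

> **Algorithm 1.**
>
> INIT$(W,a,X)$: compute $f(W)$, $G^{-1}$ and the tables of Appendix B.
>
> STEP$(y)$: return $\theta^\star=G^{-1}(y-f(W))$, which represents $\widehat W=\Psi(\theta^\star)$.
>
> READ: evaluate any requested entry of $\widehat W$ from Eq. (3).

### 3.1 Width-Independent Time

**Step 1: Pin the fragile neurons.** We propagate $\Delta(\theta)$ through the linearized network, but hold fixed every pre-activation that is close to a breakpoint. No neuron then crosses a breakpoint. This gives targets $H_\ell+Q_\ell(\theta)$ for the hidden vectors, with $Q_\ell$ linear in $\theta$.

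**Step 2: Repair the output.** Pinning changes each output by a linear function of $\theta$. We cancel this change using the unpinned neurons of the last layer.

**Step 3: Realize the targets.** Since $H_{\ell-1}$ has full column rank, a rank-$n$ update of $W_\ell$ sends the target inputs to the target outputs. The only product with $W_\ell$ that this update needs is $W_\ell Q_{\ell-1}(\theta)$. It is linear in $\theta$, so we tabulate it in advance.

### 3.2 Convergence Analysis

**Step 1: Few neurons are pinned.** The motion of a pre-activation along $\nabla f_j$ is a linear form in the random signs $a$. Hoeffding's inequality shows that every coordinate moves little. This step uses no randomness of the hidden weights.

**Step 2: The correction is small.** Up to second-order terms, $\Psi(\theta)-W$ differs from $\Delta(\theta)$ only because of pinning. Only about $\sqrt k$ neurons per sample and layer are pinned, which gives a relative error of order $k^{-1/4}$.

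**Step 3: Later steps matter little.** For ReLU the Jacobian is stable near $W$. Hence the first Gauss–Newton step approximates the limit of the method and is almost as short as any interpolating displacement.

## 4 Discussion and Future Directions

The identity $f(\Psi(\theta))=f(W)+G\theta$ is not tied to the squared loss. Any iteration on $\theta$ that stays in the ellipsoid produces actual networks with exactly the training predictions of the linearized model. Changing one coordinate of $\theta$, as stochastic gradient descent on that model does, updates all predictions in $O(n)$ time.

Our algorithm approximates the Gauss–Newton solution but does not reproduce its iterates exactly. As in Song et al., the trained weights are stored implicitly, and inference on a new input still requires a forward pass. Theorem 1.3 needs a larger width than Theorem 1.1, and we have not optimized its exponents. We leave open whether the first layer can also be trained at width-independent cost when the activation is curved.

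---

**Roadmap.** Appendix A collects tools. Appendix B defines $\Psi$ and bounds the running time. Appendix C proves exact linearization for any regular hidden weights. Appendix D shows that Gaussian weights are regular, and Appendix E proves the main theorem.

## A Preliminaries and Probability Tools

**Lemma A.1** (Hoeffding). *For a fixed vector $v$ and $\xi>0$, $\Pr[|a^\top v|>\xi\|v\|]\le2e^{-\xi^2/2}$.*

Let $\varphi$ be the standard normal density. The standard Mills ratio bounds give $\varphi(b)\le(1+b)\pi$ and $1+b^2\le\mathbb E[g^2\mid g>b]\le2+b^2$. Therefore
$$\frac{m}{2(2+b^2)}\le c^2k\le\frac m{2(1+b^2)}.\tag{1}$$
Also, $k\ge1$ implies $b^2\le2\log m$.

**Lemma A.2** (One layer). *Let $g,g'$ be jointly Gaussian standard normals. Let $Y$ be either $\frac{2c^2}m g'^2\mathbf 1_{g>b}$ or $\frac{2c^2}m gg'\mathbf 1_{g>b}\mathbf 1_{g'>b}$. A sum $\Xi$ of $m$ independent copies of $Y$ satisfies $\mathbb E\,\Xi\le1$ and*
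$$\mathbb E\,e^{t(\Xi-\mathbb E\Xi)}\le e^{Ct^2/k}\qquad\text{for }|t|\le k/C.$$

*Proof.* Write $g'=\varrho g+\sqrt{1-\varrho^2}\,g''$ with $g''$ independent of $g$. Since $\mathbb E[g^2\mid g>b]\ge1$, the first choice of $Y$ has mean at most $1/m$.

We have $\Pr[g>b+x\mid g>b]\le e^{-x^2/2}$ for $x\ge0$. So, given $g>b$, the variable $g'$ has subgaussian norm $O(1+b)$. By (1), $\mathbb EY^j\le\pi\,j!\,(C_0/k)^j$ for an absolute constant $C_0$.

The second choice of $Y$ is nonnegative and at most the average of two variables of the first type. It therefore satisfies the same bounds.

For $|t|\le k/(2C_0)$, expanding the exponential gives $\mathbb Ee^{tY}\le1+t\,\mathbb EY+2\pi C_0^2t^2/k^2$. Use $1+x\le e^x$ and multiply over the $m$ copies. ∎

**Lemma A.3** (Straightening an activation). *Let $\phi$ be $\beta$-admissible. Suppose $2\beta|t|\le1$ and no breakpoint is within $2|t|$ of $z$. Then there is $s=\mathsf s(z,t)$ with*
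$$\phi(z+s)=\phi(z)+\phi'(z)t,\qquad|s-t|\le\beta t^2.$$

We also set $\mathsf s(z,0)=0$ for every $z$.

*Proof.* If $\beta=0$, then $\phi$ is affine on the piece containing $z$. The same holds if $\phi'(z)=0$, by Grönwall's inequality. In both cases take $s=t$.

Otherwise let $F(s)=(\phi(z+s)-\phi(z))/\phi'(z)$. On this piece, $e^{-\beta|s|}\le F'(s)\le e^{\beta|s|}$. Hence $F(s)=t$ has a solution with the sign of $t$ and
$$\log(1+\beta|t|)\le\beta|s|\le-\log(1-\beta|t|).$$
The upper bound gives $|s|\le\frac32|t|$, so this range lies within the piece. Both bounds are within $\beta^2t^2$ of $\beta|t|$. ∎

## B Complete Algorithm and Its Runtime Analysis

Fix $\tau>0$. Neuron $r$ is *fragile* for $(i,\ell)$ if $(z_{i,\ell})_r$ is within $2\tau$ of a breakpoint of $\phi_{i,\ell}$. For $\ell\ge2$, let $M_{i,\ell}$ be the diagonal $0/1$ matrix with zeros exactly at the fragile neurons. The first layer uses a common mask $M_{i,1}=M_1$, with zeros at the neurons that are fragile for some $i$.

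For a perturbation $V$, define the linear maps
$$q_{i,0}(V)=0,\qquad p_{i,\ell}(V)=V_\ell h_{i,\ell-1}+W_\ell q_{i,\ell-1}(V),\qquad q_{i,\ell}(V)=D_{i,\ell}M_{i,\ell}\,p_{i,\ell}(V).$$
Let $\bar q_{i,\ell}$ be defined by the same recursion without masks. None of these maps depends on $a$, and $\langle\nabla f_i,V\rangle=a^\top\bar q_{i,L}(V)$. When the argument is omitted, it is $\Delta(\theta)$.

Put $w_i=M_{i,L}u_{i,L}$ and $\zeta_i=a^\top(\bar q_{i,L}-q_{i,L})$. Define
$$t_{i,\ell}=M_{i,\ell}\,p_{i,\ell}+\mathbf 1[\ell=L]\frac{\zeta_iw_i}{\|w_i\|^2},\qquad s_{i,\ell}=\mathsf s(z_{i,\ell},t_{i,\ell})\ \text{ entrywise}.\tag{2}$$
The weights $\Psi(\theta)$ are
$$\Psi_1=W_1+M_1\Delta_1,\qquad \Psi_\ell=W_\ell+(S_\ell-W_\ell Q_{\ell-1})B_\ell H_{\ell-1}^+\quad(\ell\ge2),\tag{3}$$
where $B_\ell=(I_n+H_{\ell-1}^+Q_{\ell-1})^{-1}$. Theorem C.2 gives conditions under which these objects are well defined.

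**Theorem B.1** (Formal version of Theorem 1.2). *Suppose $n^2\le m$ and the objects above are well defined. Then INIT takes $O(m^2nL+mnd)$ time and STEP takes $O(n^2)$ time. Given $\theta$, after $O(n^3L)$ further time, each entry of $\Psi(\theta)$ costs $O(n^2)$. Rank-$n$ factorizations of all the $\Psi_\ell-W_\ell$ can be written down in $O(mn^2L)$ time.*

*Proof.* **Initialization.** Run one forward and one backward pass. Compute the masks, the matrices $H_\ell^+$ for $1\le\ell<L$, and the inverse of
$$G=\sum_{\ell\text{ trained}}(U_\ell^\top U_\ell)\odot(H_{\ell-1}^\top H_{\ell-1}).$$
The matrices $T_\ell$, $W_\ell Q_{\ell-1}$ and $H_{\ell-1}^+Q_{\ell-1}$ are linear in $\theta$. For $\ell\ge2$, store their values at $\theta=\mathbf e_1,\dots,\mathbf e_n$.

We have $\Delta_\ell(\mathbf e_j)H_{\ell-1}=u_{j,\ell}(h_{j,\ell-1}^\top H_{\ell-1})$. So each layer needs $O(mn^2)$ entrywise operations and $O(1)$ matrix products of size at most $m\times m$ by $m\times n^2$. Split such a product into $O((m/n^2)^2)$ square products of order $n^2$. With matrix multiplication exponent below $2.5$ (Coppersmith and Winograd, 1990), the total cost is $O(m^2n)$. Forming $W_1X$ and $X^\top X$ adds $O(mnd)$.

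**Step.** This is one multiplication by $G^{-1}$.

**Reading.** Each $B_\ell$ is assembled and inverted in $O(n^3)$ time. One row of $S_\ell-W_\ell Q_{\ell-1}$ has $n$ entries, each obtained from the tables in $O(n)$ time. Multiplying this row by $B_\ell$ and by one column of $H_{\ell-1}^+$ costs $O(n^2)$. Computing all $m$ rows of $(S_\ell-W_\ell Q_{\ell-1})B_\ell$ gives the factorization. The first layer is already in factored form. ∎

## C Exact Linearization

In this section $W$ is fixed and only $a$ is random.

**Definition C.1.** The weights $W$ are *regular* with parameters $(\tau,\mu,\nu,\Lambda,\Gamma,N)$, where $0<\mu\le1\le\Gamma$ and $\nu>0$, if the following hold.

- **(R1)** $H_\ell^\top H_\ell\succeq\mu I$ for $1\le\ell<L$.
- **(R2)** For all $i,\ell,V$, we have $\|q_{i,\ell}(V)\|,\|\bar q_{i,\ell}(V)\|\le\Lambda\|V\|_F$ and $\|p_{i,\ell}(V)\|_\infty\le\Gamma\|V\|_F$.
- **(R3)** For all $i$, we have $\|M_{i,L}D_{i,L}\|_F^2\ge\nu m$ and $\|D_{i,L}\|^2\operatorname{rank}D_{i,L}\le m$.
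- **(R4)** Each pair $(i,\ell)$ has at most $N$ fragile neurons.

**Theorem C.2.** *Let $W$ be regular, and put*
$$\xi=\sqrt{2\log(6n^2mL/\delta)},\qquad\kappa=\mu\nu m,\qquad\alpha=\Lambda\Gamma\xi\sqrt{\frac n\kappa}+\frac{2\Lambda}{\nu\sqrt m}.$$
*Suppose $\rho>0$ and*
$$\alpha\rho\le\tau,\qquad2\beta\tau\le1,\qquad2\sqrt n\,\Lambda\rho\le\sqrt\mu.\tag{4}$$
*Then $G\succeq\kappa I$. With probability at least $1-\delta$, we have $|f_i(W)|\le\xi\|h_{i,L}\|$ for all $i$, and for every $\theta$ with $\|\Delta(\theta)\|_F\le\rho$:*

*(a) $\Psi(\theta)$ is well defined and $f(\Psi(\theta))=f(W)+G\theta$;*

*(b) $\|\Psi(\theta)-W-\Delta(\theta)\|_F\le\eta_\star\|\Delta(\theta)\|_F$, where*
$$\eta_\star=2\sqrt{\frac n\mu}\left[\Lambda\rho+\alpha\Big(\sqrt{LN}+\beta\tau\sqrt{Lm}+\frac{(n+L)N\Lambda\xi}{\sqrt\kappa}\Big)\right].$$

*Proof.* Write $\Delta=\Delta(\theta)$.

**Part 1. The Gram matrix.** By the Schur product theorem, (R1) and (R3),
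$$G\succeq(U_L^\top U_L)\odot(H_{L-1}^\top H_{L-1})\succeq\mu\,\mathrm{diag}(\|u_{i,L}\|^2)\succeq\kappa I.$$
In particular, $\|\theta\|_1\le\sqrt{n/\kappa}\,\|\Delta\|_F$.

**Part 2. Every coordinate moves little.** By (R2), the functional $V\mapsto p_{i,\ell}(V)_r$ equals $\langle V^\ast,V\rangle$ for some $V^\ast$ that is independent of $a$ and has norm at most $\Gamma$. Hence
$$p_{i,\ell}(\nabla f_j)_r=a^\top\bar q_{j,L}(V^\ast),\qquad\|\bar q_{j,L}(V^\ast)\|\le\Lambda\Gamma.$$
Similarly, for a trained layer, $(u_{i,\ell})_r=a^\top\bar q_{i,L}(V)$, where the only nonzero block of $V$ is $V_\ell=\mathbf e_rh_{i,\ell-1}^\top/\|h_{i,\ell-1}\|^2$. This $V$ has norm at most $\mu^{-1/2}$.

Apply Lemma A.1 to these linear forms and to the $f_i(W)$, at most $3n^2mL$ forms in all. With probability at least $1-\delta$, we obtain the bound on $f_i(W)$ and, for all $\theta$,
$$\|p_{i,\ell}\|_\infty\le\Lambda\Gamma\xi\|\theta\|_1\le\Lambda\Gamma\xi\sqrt{n/\kappa}\,\|\Delta\|_F,\qquad\|u_{i,\ell}\|_\infty\le\Lambda\xi/\sqrt\mu.\tag{5}$$
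The second bound is for trained layers. An untrained first layer has $p_{i,1}=0$.

The vector $\bar q_{i,L}-q_{i,L}$ has norm at most $2\Lambda\|\Delta\|_F$ and at most $\operatorname{rank}D_{i,L}$ nonzero entries. By (R3), $|\zeta_i|\,\|w_i\|_\infty\le2\Lambda\sqrt m\,\|\Delta\|_F$ and $\|w_i\|^2\ge\nu m$. Thus
$$\|t_{i,\ell}\|_\infty\le\alpha\|\Delta\|_F\le\tau.\tag{6}$$
Since $t_{i,\ell}$ vanishes at fragile neurons, Lemma A.3 defines $s_{i,\ell}$.

Finally, for $1\le\ell<L$ we have $\|Q_\ell\|\le\sqrt n\,\Lambda\rho$ and $\|H_\ell^+\|\le\mu^{-1/2}$. By (4), every $B_\ell$ exists and has norm at most $2$.

**Part 3. Exactness.** We show by induction that, under $\Psi(\theta)$, the pre-activations of layer $\ell$ are $Z_\ell+S_\ell$. By Lemma A.3, the hidden vectors are then $h_{i,\ell}+D_{i,\ell}t_{i,\ell}$. For $\ell<L$ this equals $h_{i,\ell}+q_{i,\ell}$.

For $\ell=1$ we have $\Psi_1X=Z_1+T_1$. Also $S_1=T_1$, because either $\beta=0$ or $T_1=0$.

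For $\ell\ge2$, the identity $B_\ell H_{\ell-1}^+(H_{\ell-1}+Q_{\ell-1})=I_n$ gives
$$\Psi_\ell(H_{\ell-1}+Q_{\ell-1})=Z_\ell+W_\ell Q_{\ell-1}+(S_\ell-W_\ell Q_{\ell-1})=Z_\ell+S_\ell.$$
This completes the induction. Since $u_{i,L}^\top w_i=\|w_i\|^2$,
$$f_i(\Psi(\theta))-f_i(W)=a^\top q_{i,L}+\zeta_i=a^\top\bar q_{i,L}=(G\theta)_i.$$

**Part 4. Distance to $\Delta$.** Fix $\ell\ge2$, and write $H=H_{\ell-1}$ and $Q=Q_{\ell-1}$. We have
$$P_\ell=\Delta_\ell H+W_\ell Q,\qquad\Delta_\ell HH^+=\Delta_\ell,\qquad B_\ell-I=-H^+QB_\ell.$$
Substituting these into (3) yields
$$\Psi_\ell-W_\ell-\Delta_\ell=(S_\ell-P_\ell-\Delta_\ell Q)B_\ell H^+.$$
Its Frobenius norm is therefore at most
$$\frac2{\sqrt\mu}\big(\|S_\ell-P_\ell\|_F+\sqrt n\,\Lambda\rho\|\Delta_\ell\|_F\big).\tag{7}$$

Column $i$ of $S_\ell-P_\ell$ is
$$(s_{i,\ell}-t_{i,\ell})-(I-M_{i,\ell})p_{i,\ell}+\mathbf 1[\ell=L]\,\zeta_iw_i/\|w_i\|^2.$$
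By Lemma A.3 and (6), the first term has norm at most $\beta\tau\sqrt m\,\alpha\|\Delta\|_F$. By (5) and (R4), the second has norm at most $\sqrt N\alpha\|\Delta\|_F$. For the third, subtract the recursions for $\bar q$ and $q$:
$$\bar q_{i,\ell}-q_{i,\ell}=D_{i,\ell}W_\ell(\bar q_{i,\ell-1}-q_{i,\ell-1})+D_{i,\ell}(I-M_{i,\ell})p_{i,\ell}.$$
Unrolling gives $\zeta_i=\sum_\ell u_{i,\ell}^\top(I-M_{i,\ell})p_{i,\ell}$. This sum involves at most $(n+L)N$ coordinates, so (5) gives
$$|\zeta_i|/\|w_i\|\le(n+L)N\Lambda\xi\,\kappa^{-1/2}\alpha\|\Delta\|_F.$$

In the first layer, the error $(M_1-I)\Delta_1$ has at most $nN$ nonzero rows. By (5), each has norm at most $\|\theta\|_1\Lambda\xi/\sqrt\mu\le\alpha\|\Delta\|_F/\sqrt\mu$. Combining this with (7) over all layers, by Minkowski's inequality, proves (b). ∎

**Corollary C.3** (Arbitrary hidden weights). *Fix $n,L,\delta$ and $A\ge1$. Fix a $\beta_0$-admissible $\sigma$ with $|\sigma'|\le1$, and let $\phi(z)=\sigma(\sqrt m\,z)/\sqrt m$. Suppose that:*

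- *$\|W_\ell\|\le A$ for $\ell\ge2$, and $\|h_{i,\ell}\|\le A$ for all $i,\ell$;*
- *(R1) holds with $\mu=1/A$, and $\|D_{i,L}\|_F^2\ge m/A$ for all $i$;*
- *for every $x\ge m^{-1/2}$, at most $Axm$ coordinates of each $\sqrt m\,z_{i,\ell}$ are within $x$ of a breakpoint of $\sigma$.*

*For all large $m$, with probability at least $1-\delta$, Algorithm 1 fits every $y\in[-1,1]^n$ exactly. Its step differs from the Gauss–Newton step by relative error $\widetilde O(m^{-1/4})$, or $\widetilde O(m^{-1/2})$ if $\sigma$ has no breakpoints.*

*Proof.* Take $\Lambda,\Gamma=O(1)$, $\nu=1/(2A)$, $\rho=(1+A)\xi\sqrt{n/\kappa}$ and $\tau=\alpha\rho$. Then $\alpha,\rho=\widetilde O(m^{-1/2})$ and $\beta=\beta_0\sqrt m$. We may take $N=\widetilde O(\sqrt m)$, or $N=0$ without breakpoints. So regularity and (4) hold for large $m$. Also $\|\Delta(\theta^\star)\|_F\le\|y-f(W)\|/\sqrt\kappa\le\rho$ on the event of Theorem C.2, which gives the claims. ∎

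This covers leaky ReLU with all layers trained. It covers sigmoid, tanh and softplus with all layers but the first trained.

## D Spectral Properties at Gaussian Initialization

From now on the network is Gaussian, so $\beta=0$. We assume
$$k\ge Cn^2L^4\lambda^{-4}\chi^C\tag{8}$$
and choose
$$\mu=\frac\lambda4,\quad\nu=\frac1{4(2+b^2)},\quad\Lambda=CcL,\quad\Gamma=CL\sqrt\chi,\quad\rho=3\xi\sqrt{\frac n\kappa},\quad\tau=\alpha\rho.$$
By (1), $c\le\sqrt{m/k}$. Hence
$$\rho=\widetilde O\Big(\sqrt{\frac n{\lambda m}}\Big),\qquad\alpha=\widetilde O\Big(L^2\sqrt{\frac n{\lambda k}}\Big),\qquad\tau\sqrt m=\widetilde O\Big(\frac{nL^2}{\lambda\sqrt k}\Big).\tag{9}$$

**Lemma D.1.** *Under (8), condition (4) holds. With probability at least $1-\delta$, the weights $W$ are regular with the parameters above and $N=\widetilde O(nL^2\sqrt k/\lambda)$.*

*Proof.* Condition (4) follows from (8), since $\sqrt n\,\Lambda\rho=\widetilde O(nL/\sqrt{\lambda k})$. For large enough constants, each of the constantly many events below fails with probability at most a small fraction of $\delta$, after a union bound over samples and layers.

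**Part 1. Norms and (R1).** Let $\epsilon=C\sqrt{\chi/k}$. Apply Lemma A.2 to each layer, conditionally on the earlier ones. For $\ell<L$, the ratio $\|h_{i,\ell}\|^2/\|h_{i,\ell-1}\|^2$ lies in $[1-\epsilon,1+\epsilon]$, so $\|h_{i,\ell}\|^2\in[\frac12,2]$. The last activation is dominated by the thresholded one, so also $\|h_{i,L}\|^2\le2$.

Fix $i\ne j$. Let $\hat\varrho_\ell$ be the cosine between $h_{i,\ell}$ and $h_{j,\ell}$, and let $\varrho_\ell=(\Sigma_\ell)_{ij}$. For $1\le\ell<L$, both lie in $[0,1]$, and Lemma A.2 gives $|\hat\varrho_\ell-\psi(\hat\varrho_{\ell-1})|\le\epsilon$. Testing $\Sigma_\ell\succeq\lambda I$ on $\mathbf e_i-\mathbf e_j$ gives $1-\varrho_\ell\ge\lambda$.

We now use the telescoping idea from the revised paper of Song et al. By the Hermite expansion, $\psi$ is a power series with nonnegative coefficients, and $\psi(1)=1$. So $F(x)=1-\psi(1-x)$ is concave and nondecreasing on $[0,1]$, with $F(0)=0$. Such a function satisfies $|F(x')/F(x)-1|\le|x'/x-1|$. Therefore, for $2\le\ell<L$,
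$$\frac{|\hat\varrho_\ell-\varrho_\ell|}{1-\varrho_\ell}\le\frac{|\hat\varrho_{\ell-1}-\varrho_{\ell-1}|}{1-\varrho_{\ell-1}}+\frac\epsilon\lambda.$$
At $\ell=1$ the left side is at most $\epsilon/\lambda$. Thus the matrix of cosines is within $nL\epsilon/\lambda\le\lambda/2$ of $\Sigma_\ell$ in spectral norm. With $\|h_{i,\ell}\|^2\ge\frac12$, this proves (R1).

**Part 2. (R3) and (R4).** By the Chernoff bound, each $D_{i,\ell}$ has between $3k/4$ and $2k$ nonzero entries.

Given the earlier layers, each pre-activation is Gaussian with standard deviation at least $m^{-1/2}$. A fragile neuron therefore has standardized pre-activation within $x=2\tau\sqrt m$ of $b$. By (8) and (9), $(1+b)x$ is at most a small constant. The probability of being fragile is at most $2x\varphi(b)e^{bx}=O((1+b)x\pi)$.

Another Chernoff bound gives (R4) with $N=C((1+b)xk+\chi)\le k/4$. At least $k/2$ active neurons are thus not fragile, and (1) gives (R3).

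**Part 3. (R2).** We adapt the argument of Allen-Zhu et al. (2019, Lemma 7.3). Drop the index $i$, fix $j<\ell$, and condition on $W_1,\dots,W_j$. Let
$$A=(D_\ell M_\ell W_\ell)\cdots(D_{j+1}M_{j+1}W_{j+1}),$$
or the same product without masks.

For a fixed unit vector $v$, we have $\|Av\|^2\le\prod_{o=j+1}^\ell\Xi_o$. Here $\Xi_o=\|D_oW_ov_{o-1}\|^2$, and $v_{o-1}$ is the unit direction of the partial product applied to $v$ (any fixed unit vector if that product vanishes). Given the earlier layers, $\Xi_o$ is zero or is as in Lemma A.2. Since $\prod\Xi_o\le\exp\sum(\Xi_o-1)$, the exponential Markov inequality with $t=k/(2CL)$ gives
$$\Pr[\|Av\|>2]\le e^{-\Omega(k/L)}.\tag{10}$$

Split the support of $D_j$ into $O(L)$ blocks, each of size at most a small constant times $k/L$. A block of size $l$ has a $\frac12$-net of unit vectors of size $5^l$. By (10) and a union bound, $A$ has norm at most $4$ on every block. Hence it has norm $O(\sqrt L)$ on the whole support.

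The vector $q_\ell(V)$ is a sum over $j\le\ell$ of terms $AD_jM_jV_jh_{j-1}$, with $A=I$ for $j=\ell$. Therefore
$$\|q_\ell(V)\|\le O(c\sqrt L)\sum_j\|V_j\|_F\le\Lambda\|V\|_F.$$
The same argument bounds $\bar q_\ell(V)$.

Finally, all entries of $W_2,\dots,W_L$ are $O(\sqrt{\chi/m})$, and $q_{\ell-1}(V)$ is $2k$-sparse. So
$$\|p_\ell(V)\|_\infty\le\big(\sqrt2+O(\sqrt{\chi k/m})\,\Lambda\big)\|V\|_F\le\Gamma\|V\|_F.\qquad∎$$

**Remark D.2.** By Cauchy–Schwarz, $\psi(0)\le\pi\le\frac12$. By the Schur product theorem, taking a positive entrywise power of a correlation matrix does not decrease its least eigenvalue. Hence $\lambda_{\min}(\Sigma_{L-1})\ge\frac12\lambda_{\min}(\Sigma_{L-2})$. This justifies $\lambda=\lambda_*/2$ for $L\ge3$.

## E Convergence Analysis

### E.1 Bounds on Small Perturbation

The next lemma is needed only for Theorem E.2(c). It is a version of the stability bounds of Allen-Zhu et al. (2019, Section 8) for our output layer, and the proof follows their method.

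**Lemma E.1.** *Let $b=0$. Assume (8) and $\rho\le L^{-10}\chi^{-C}$. With probability at least $1-2\delta$, every $V$ with $\|V\|_F\le2\rho$ satisfies*
$$\|J(W+V)-J(W)\|\le\widetilde O\big(L^{10/3}\rho^{1/3}\sqrt{nm}\big).$$

*Proof.* Drop the index $i$. For $j<\ell$, let $\Pi_{\ell,j}=W_\ell D_{\ell-1}W_{\ell-1}\cdots D_{j+1}W_{j+1}$. Put $v_L=a$ and $v_j=\Pi_{L,j}^\top D_La$, so that $u_j=D_jv_j$. With constants chosen in this order, set
$$R_1=CL\rho,\qquad R_2=CL^{3/2}R_1,\qquad N'=\lceil CR_2^{2/3}m\rceil,\qquad R_3=C\xi\sqrt{LN'}.$$
The assumption on $\rho$ makes $R_2$ and $N'L^2(\log m)/m$ small.

**Part 1. Events at initialization.** With the stated probability, $\|h_\ell\|\le\sqrt2$ and the following hold for all samples and layers.

1. $\|\Pi_{\ell,j}\|=O(\sqrt L)$, and every $N'\times N'$ submatrix of $\Pi_{\ell,j}$ has norm at most $1/(2L)$.
2. At most $N'/2$ coordinates of $z_\ell$ have absolute value at most $R_2^{2/3}/\sqrt m$.
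3. $\|v_j\|_\infty=O(\xi\sqrt L)$ and $\|v_j\|=O(\sqrt{Lm})$.

The first bound in item 1 follows from the block argument after (10), applied to all $m=2k$ coordinates, and the standard bound $\|W_\ell\|\le3$ for $\ell\ge2$.

For the second, fix unit vectors $v,v'$ and condition on the layers below $\ell$. Outside the failure event in (10), $v'^\top\Pi_{\ell,j}v$ is Gaussian with variance at most $8/m$. So its absolute value exceeds $1/(4L)$ with probability $e^{-\Omega(m/L^2)}$. Take a union bound over $\frac14$-nets on all supports of size $N'$, which involve at most $(9m)^{2N'}$ pairs.

Item 2 is a Chernoff bound, since $N'\ge m^{2/3}$. Item 3 follows from item 1 and Lemma A.1.

**Part 2. Forward pass.** A prime denotes a quantity at $W+V$, and a dot denotes the primed quantity minus the original. Let $F_\ell$ be the support of $\dot D_\ell$. Then $\dot h_\ell=D_\ell\dot z_\ell+e_\ell$, where $e_\ell$ is supported on $F_\ell$ and $|e_\ell|\le|\dot z_\ell|$ entrywise. Unrolling gives
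$$\dot z_\ell=\Big(V_\ell h'_{\ell-1}+\sum_{j<\ell}\Pi_{\ell,j}D_jV_jh'_{j-1}\Big)+\sum_{j<\ell}\Pi_{\ell,j}e_j.$$
Assume inductively that $\|h_j'\|\le2$, $|F_j|\le N'$ and $\|e_j\|\le2R_1$ for $j<\ell$. The bracket has norm at most $R_1$. Hence $\|\dot z_\ell\|\le R_2$ and $\|h_\ell'\|\le2$.

A coordinate $r\in F_\ell$ has $|(\dot z_\ell)_r|\ge|(z_\ell)_r|$. By item 2, $|F_\ell|\le N'/2+R_2^{2/3}m\le N'$. Restricting the display to $F_\ell$ and using item 1 gives
$$\|e_\ell\|\le R_1+L\cdot\frac1{2L}\cdot2R_1=2R_1.$$
This closes the induction.

**Part 3. Backward pass.** Put $\hat e_\ell=\dot D_\ell v_\ell'$, so that $\dot u_\ell=D_\ell\dot v_\ell+\hat e_\ell$. We have $\dot v_L=0$ and $\dot v_{\ell-1}=W_\ell^\top\dot u_\ell+V_\ell^\top u_\ell'$.

Assume by downward induction that $\|\hat e_\ell\|\le2R_3$ and $\|\dot u_\ell\|\le\sqrt m$ for $\ell>j$. Unrolling gives
$$\Big\|\dot v_j-\sum_{\ell>j}\Pi_{\ell,j}^\top\hat e_\ell\Big\|=O(L^{3/2}\rho\sqrt m)\le R_3/2.$$
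By item 3, the restriction of $v_j$ to $F_j$ has norm at most $R_3/2$. Item 1 then gives $\|\hat e_j\|\le R_3+L\cdot\frac1{2L}\cdot2R_3=2R_3$. Moreover,
$$\|\dot u_j\|=O(L^{3/2}R_3)=\widetilde O(L^{17/6}\rho^{1/3}\sqrt m)\le\sqrt m,$$
which closes the induction.

Each gradient block changes by at most $2\|\dot u_\ell\|+\|u_\ell\|R_2=\widetilde O(L^{17/6}\rho^{1/3}\sqrt m)$. Summing the squares over the $nL$ blocks proves the lemma. ∎

### E.2 Putting It All Together

**Theorem E.2** (Formal version of Theorems 1.1 and 1.3). *Consider the Gaussian network with any threshold $b\ge0$. Assume (8), and let $\eta\in(0,1)$. With probability at least $1-4\delta$, the following hold for all $y\in[-1,1]^n$, where $\widehat W=\Psi(\theta^\star)$ and $\Delta^\star=\Delta(\theta^\star)$.*

*(a) $f(\widehat W)=y$.*

*(b) If $k\ge Cn^6L^{14}\lambda^{-6}\eta^{-4}\chi^C$, then $\|\widehat W-W-\Delta^\star\|_F\le\eta\|\Delta^\star\|_F$.*

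*(c) Suppose $b=0$ and $m\ge Cn^6L^{20}\lambda^{-6}\eta^{-6}\chi^C$. Then the iterates*
$$W^0=W,\qquad W^{t+1}=W^t+J(W^t)^+(y-f(W^t))$$
*converge to a global minimizer $W^\infty$, and*
$$\|\widehat W-W^\infty\|_F\le\eta\|W^\infty-W\|_F,\qquad\|\widehat W-W\|_F\le(1+\eta)\min_{f(W')=y}\|W'-W\|_F.$$

*Proof.* We work on the events of Lemma D.1 and Theorem C.2, and for (c) also on that of Lemma E.1.

**Part (a).** We have $\|y-f(W)\|\le(1+\sqrt2\,\xi)\sqrt n\le3\xi\sqrt n$. Since $G\succeq\kappa I$, it follows that $\|\Delta^\star\|_F\le\rho$. Theorem C.2(a) gives $f(\widehat W)=f(W)+G\theta^\star=y$.

**Part (b).** Substituting (9) and the bound on $N$ into Theorem C.2(b) gives
$$\eta_\star=\widetilde O\left(\frac{nL}{\lambda\sqrt k}+\frac{n^{3/2}L^{7/2}}{\lambda^{3/2}k^{1/4}}+\frac{(n+L)n^2L^5}{\lambda^{5/2}\sqrt k}\right).$$
The first and third terms are each at most twice the square of the second. The width condition therefore gives $\eta_\star\le\eta$.

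**Part (c).** Let $\epsilon=\eta/20$. The width condition gives (b) with $\epsilon$ in place of $\eta$. By (9), it also gives the hypothesis of Lemma E.1 and
$$\|J(W')-J\|\le\epsilon\sqrt\kappa\qquad\text{whenever }\|W'-W\|_F\le2\rho.$$

Along a segment, $f$ is continuous and piecewise polynomial. Its derivative is given by the Jacobian except at finitely many points, because a pre-activation that vanishes on an interval has zero derivative there. Hence, for $W',W''$ in this ball,
$$\|f(W'')-f(W')-J(W''-W')\|\le\epsilon\sqrt\kappa\,\|W''-W'\|_F.\tag{11}$$

Let $V^t=W^{t+1}-W^t$, so $V^0=\Delta^\star$. Every Jacobian in the ball has least singular value at least $(1-\epsilon)\sqrt\kappa$. If $W^t$ and $W^{t+1}$ are in the ball, then (11) gives
$$\|y-f(W^{t+1})\|\le2\epsilon\sqrt\kappa\,\|V^t\|_F,\qquad\text{so}\qquad\|V^{t+1}\|_F\le3\epsilon\|V^t\|_F.$$
By induction, the iterates stay in the ball and converge to some $W^\infty$ with $f(W^\infty)=y$ and $\|W^\infty-W-\Delta^\star\|_F\le4\epsilon\|\Delta^\star\|_F$. Therefore
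$$\|\widehat W-W^\infty\|_F\le5\epsilon\|\Delta^\star\|_F\le\frac{5\epsilon}{1-4\epsilon}\|W^\infty-W\|_F\le\eta\|W^\infty-W\|_F.$$

Finally, suppose $f(W+V)=y$. If $\|V\|_F\le2\rho$, then (11) gives $\|\Delta^\star-J^+JV\|_F\le\epsilon\|V\|_F$. Since $J^+J$ is an orthogonal projection, $\|\Delta^\star\|_F\le(1+\epsilon)\|V\|_F$. If $\|V\|_F>2\rho$, the same inequality holds because $\|\Delta^\star\|_F\le\rho$. In both cases,
$$\|\widehat W-W\|_F\le(1+\epsilon)^2\|V\|_F\le(1+\eta)\|V\|_F.\qquad∎$$
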